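# Deterministic Streaming Semidefinite Programs: Many Passes or Large Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether randomness is needed to solve semidefinite programs (SDP) in the streaming model. Song, Ye and Zhang solve an SDP with $m$ constraints on $n\times n$ matrices in $\widetilde O(\sqrt n)$ passes and $\widetilde O(m^2+n^2)$ space, using a random sketch of the Hessian. We show that this sketch has no deterministic substitute. For $m\le n^2/\log^2 n$, every deterministic algorithm that reaches inverse-polynomial accuracy with $p$ passes and $s$ bits has $ps=\Omega(mn^2)$, which is the size of the input. The same bound holds for a single Newton step. In particular, for $m\le n$ the deterministic pass complexity in $\widetilde O(n^2)$ space is $\widetilde\Theta(m)$, so the cutting plane method is optimal. The proof rests on a tight communication bound for deciding whether the difference of two Boolean matrices has a zero row or is polynomially well-conditioned.

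## 1 Introduction

Semidefinite programs are a basic tool in optimization and algorithm design, and their descriptions are often much larger than their solutions. We consider the standard form.

**Definition 1.1** (SDP instance). The input consists of symmetric $C,A_1,\dots,A_m\in\mathbb R^{n\times n}$ and $b\in\mathbb R^m$. Its value is
$$\mathrm{OPT}=\max\{\langle C,X\rangle:\ X\succeq0,\ \langle A_i,X\rangle=b_i\ \text{for all } i\in[m]\}.$$

A streaming algorithm reads the constraints in order, in several passes. Song, Ye and Zhang [SYZ23] gave an interior point method (IPM) with $O(\sqrt n\log(n/\epsilon))$ passes and $\widetilde O(m^2+n^2)$ words of space. It uses randomness in one place. A TensorSRHT sketch approximates the Hessian $H_{ij}=\mathrm{tr}[S^{-1}A_iS^{-1}A_j]$ at the slack matrix $S$. Recently Song and Zhang [SZ26] constructed a barrier that needs only $\widetilde O(\sqrt m)$ iterations, and their solver also uses random sketches.

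A solver need not approximate a Hessian, however. It can also use many passes to detect and correct the errors of a bad sketch. This leads to the following question.

> *Can a deterministic algorithm solve SDP in the space and passes that sketching achieves?*

We show that it cannot, even with unlimited computation between reads.

### 1.1 Our Results

**Theorem 1.2** (Main result, informal version of Theorem 3.1). *Let $m\le n^2/\log^2n$. A deterministic $p$-pass algorithm that solves SDP to accuracy $n^{-44}$ needs $\Omega(mn^2/p)$ bits of space. So does one that computes a Newton direction with relative error $1/2$.*

In $\widetilde O(m^2+n^2)$ space, deterministic algorithms therefore need $\widetilde\Omega(\min\{m,n^2/m\})$ passes. This is polynomially more than the bound of [SYZ23] whenever $m=n^a$ with $1/2<a<3/2$. (That paper counts words and does not analyze precision. For this comparison we read a word as polylogarithmically many bits.) For $m\le n$, our bound matches the cutting plane method [KM03, LSW15] up to logarithms, so no better barrier can help a deterministic solver.

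For the Newton step the bound is tight, up to logarithms, for every space budget above $m^2+n^2$. One stores as many constraints as fit and computes their rows of $H$ in the next pass. The sketch of [SYZ23] needs a single pass.

Both lower bounds follow from one communication theorem.

**Theorem 1.3** (Informal version of Theorem 3.2). *Alice and Bob hold $U,V\in\{0,1\}^{k\times N}$, where $k=O(N/\log^2N)$. Deciding deterministically whether $U-V$ has a zero row or has least singular value at least $N^{-16}$ takes $\Omega(kN)$ bits.*

Random fingerprints of the rows decide this problem with $O(k\log N)$ bits.

Vempala, Wang and Woodruff [VWW20] prove a quadratic deterministic bound for *exact* feasibility of linear systems, with no promise on conditioning. The high-accuracy regression bound of Ghadiri et al. [GLP+24] allows such a promise but is linear in the dimension. Dereziński, Mahoney, Meyer and Musco [DMMM26] separate randomized from deterministic linear solvers when the input is accessed only through matrix-vector products.

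Closest to our proof are the simulation method of Raz and McKenzie [RM99] and its version for equality by Loff and Mukhopadhyay [LM19]. From them we take the idea of giving up a row once it becomes predictable. Their method controls which rows of $U-V$ vanish. We must control all real combinations of the rows.

### 1.2 Technique Overview

Our adversary follows a protocol while keeping $U=V$ on a set of *free* rows. When a row becomes predictable, the adversary *releases* it, so that the players may differ there. It then fixes a few linear measurements of $U-V$. These guarantee that $y^\top(U-V)$ stays large for some vectors $y$. The other vectors remain *alive*.

The difficulty is that changing one row can force changes in rows released earlier. This produces a triangular matrix, which may be exponentially ill-conditioned even though its diagonal is large.

We therefore maintain that $y^\top V$ is hard to predict whenever $y$ is alive and a free coordinate $y_j$ lies in a certain interval. Suppose $y^\top V$ is predictable for some value of $y_j$ outside the interval. Predicting it for a second, distant value would reveal row $j$. This observation restores the invariant while shrinking the interval only *additively*. If no value of $y_j$ makes $y^\top V$ predictable, we release row $j$ as well. Most such releases shrink the volume of the alive set by a large factor, so they form at most a fixed fraction of all releases.

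The measurements themselves reveal information. A batch of them can cost about $k^2$ bits, which exceeds the entropy of a row once $k\gg\sqrt N$. We draw the measurements in advance, release every row they would make predictable, and only then choose the new inputs. A determinant potential pays for their number.

### 1.3 Open Problems

**Intermediate Space.** For SDP with $m\le n$, our bound is matched in $\widetilde O(n^2)$ space and in $\widetilde O(mn^2)$ space. We do not know whether $\widetilde O(mn^2/s)$ passes suffice in between.

**Dependence on Accuracy.** We have not optimized the exponent $44$. What is the largest $\epsilon$ for which the bound holds?

## 2 Preliminary

Logarithms are in base two. The rows of $V$ are $v_1,\dots,v_k$, and $V_F$ denotes the rows indexed by $F$. We write $F-j$ for $F\setminus\{j\}$. The space $\mathbb R^I\subseteq\mathbb R^k$ consists of the vectors supported on $I$, and $y_I$ is the projection of $y$ onto it. Volume in $\mathbb R^I$ is $|I|$-dimensional, and equals $1$ for $I=\emptyset$. "Within $a$" refers to the $\ell_\infty$ norm.

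### 2.1 Streaming Model and Accuracy

An algorithm keeps $s$ bits between consecutive constraints and may compute freely while reading one. We use the guarantee of [JKL+20, SYZ23].

**Definition 2.1.** Suppose the program is feasible and all feasible $X$ have $\|X\|\le R$. An *$\epsilon$-solution* is a matrix $\widehat X\succeq0$ with
$$\langle C,\widehat X\rangle\ge\mathrm{OPT}-\epsilon\|C\|R,\qquad \sum_i|\langle A_i,\widehat X\rangle-b_i|\le4n\epsilon\Big(R\sum_i\|A_i\|_1+\|b\|_1\Big),$$
where $\|A_i\|_1$ is the Schatten $1$-norm.

### 2.2 Random Sign Matrices

**Lemma 2.2** (Consequence of [Ver12, Theorem 5.39]). *There is an absolute integer $c_1$ with the following property. Fix a subspace of $\mathbb R^N$ of dimension at most $t$, and let $\Sigma\in\{\pm1\}^{N\times c_1t}$ be uniform. With probability at least $1-2^{-t}$, every $a$ in the subspace has $\|a^\top\Sigma\|_2\ge\|a\|_2$.*

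### 2.3 Heavy Balls

For a distribution $\mu$ on $\{0,1\}^{k\times N}$ and $V$ in its support, define
$$\mathsf m_a(y,F;V)=\Pr_{\widetilde V\sim\mu}\big[\|y^\top(\widetilde V-V)\|_\infty\le a\ \big|\ \widetilde V_F=V_F\big].$$

**Fact 2.3.** *Fix $\mu,y,F,a,h$ and the value of $V_F$. There is a list of at most $2^h$ vectors of the form $y^\top\widetilde V$ such that, whenever $\mathsf m_a(y,F;V)\ge2^{-h}$, the vector $y^\top V$ is within $2a$ of one of them.*

*Proof.* Consider the balls of radius $a$ centered at such vectors $y^\top V$, and take a maximal disjoint family. Each ball has conditional probability at least $2^{-h}$. ∎

## 3 Our Lower Bound and Analysis

> **Algorithm 1.** One epoch of the adversary (details in Section 3.3).
>
> 1. Run the protocol for $\lfloor N/10\rfloor$ bits.
> 2. Give each matrix of Bob a distant partner among the matrices of Alice.
> 3. Draw new sign measurements.
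> 4. Release rows until no free row is *thin* or *exposing*.
> 5. Pair Bob's matrix with the partner of an independent copy, and fix the measurements.

### 3.1 Main Result

**Theorem 3.1** (Main result, formal version of Theorem 1.2). *Let $m$ exceed an absolute constant and let $m\le n^2/8$. A deterministic algorithm with $p$ passes and $s$ bits has*
$$ps=\Omega\big(n^2\min\{m,\ n^2/\log^2n\}\big)$$
*if it performs either of the following tasks.*

1. *Report $\langle C,\widehat X\rangle$ for some $n^{-44}$-solution $\widehat X$. This holds even for strictly feasible instances with entries in $\{0,\pm1\}$, linearly independent constraints and $R=1$.*
2. *Given $g\in\{0,1\}^m$ and linearly independent $A_i$ with $O(\log n)$-bit entries, output $\delta$ with $\|\delta+H^{-1}g\|_H\le\frac12\|H^{-1}g\|_H$. Here $H_{ij}=\langle A_i,A_j\rangle$ and $\|x\|_H^2=x^\top Hx$.*

*Conversely, suppose the entries are integers of size $\mathrm{poly}(n)$ and a bound $1\le R\le\mathrm{poly}(n)$ is given. Then a deterministic algorithm finds an $\epsilon$-solution in $O(m\log(n/\epsilon))$ passes and $O((m^2+n^2)\log^2(n/\epsilon))$ bits.*

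**Theorem 3.2** (Formal version of Theorem 1.3). *There are constants $c_0,k_0>0$ such that the following holds for $k_0\le k\le c_0N/\log^2N$. Alice holds $U\in\{0,1\}^{k\times N}$ and Bob holds $V\in\{0,1\}^{k\times N}$. A deterministic protocol needs $\Omega(kN)$ bits to distinguish the following cases for $D=U-V$.*

- *Singular: one row of $D$ is zero, and the other $k-1$ rows have least singular value at least $N^{-16}$.*
- *Regular: $\sigma_{\min}(D)\ge N^{-16}$.*

We first derive Theorem 3.1 from Theorem 3.2.

*Proof of Theorem 3.1.*

**Proof of the SDP Bound.** Set $N=\lfloor n^2/4\rfloor$ and $k=\lfloor\min\{(m-1)/2,\ c_0N/\log^2N\}\rfloor$. Give $N+k+1$ of the quantities $2X_{ab}$, $a<b$, the names $x\in\mathbb R^N$, $z\in\mathbb R^k$ and $\tau\in\mathbb R$. Maximize $\tau$ subject to $X\succeq0$, $\mathrm{tr}\,X=1$ and
$$\langle u_i,x\rangle+z_i-\tau=0\quad\text{(Alice)},\qquad \langle v_i,x\rangle+z_i=0\quad\text{(Bob)},\qquad i\in[k].$$
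Pad to $m$ constraints by setting unused off-diagonal entries to zero. The matrix $\mathrm{Id}/n$ is strictly feasible and $R=1$. A dependency among the constraints would give $y\ne0$ with $y^\top D=0$ and $\sum_iy_i=0$, which is impossible in both cases.

In the regular case, let $x^0$ be the least-norm solution of $Dx^0=\mathbf 1$ and put $z^0=-Vx^0$. Then $\|(x^0,z^0,1)\|_2\le N^{18}$. Perturbing $\mathrm{Id}/n$ by $(x,z,\tau)=N^{-19}(x^0,z^0,1)$ gives a feasible matrix, so $\mathrm{OPT}\ge n^{-38}$. For $\epsilon=n^{-44}$, every $\epsilon$-solution thus has $\tau>n^{-39}$.

In the singular case, $\tau$ is the difference of two constraint residuals. Since $\|A_i\|_1\le n^{3/2}$, every $\epsilon$-solution has $\tau\le n^5\epsilon=n^{-39}$.

The players simulate the algorithm with $2ps+1$ bits, so Theorem 3.2 applies.

**Proof of the Newton Bound.** Change the coefficient of $\tau$ to $-N^{-20}$. Let $g$ be $1$ on Alice's constraints and $0$ elsewhere. Then $2g^\top H^{-1}g$ is the least squared norm of $(x,z,\tau)$ solving the players' equations with right-hand side $g$. This is at most $N^{36}$ in the regular case, by taking $(x^0,z^0,0)$. In the singular case $|\tau|=N^{20}$, so it is at least $N^{40}$. By Cauchy–Schwarz, $-g^\top\delta\in(1\pm\frac12)g^\top H^{-1}g$, which separates the cases.

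**Proof of the Upper Bound.** This is the classical center-of-gravity method. For $X\succeq0$ with $\mathrm{tr}\,X\le nR$, put
$$f_X(y)=\langle C,X\rangle+\sum_iy_i(b_i-\langle A_i,X\rangle).$$
For every $y$, the maximum over such $X$ is at least $\mathrm{OPT}$ and is attained at rank at most one. One pass forms $C-\sum_iy_iA_i$ and yields $X=vv^\top$ with $f_X(y)\ge\mathrm{OPT}-\epsilon/2$. A second pass finds the coefficients of $f_X$. For $\|y\|_\infty\le\mathrm{poly}(n/\epsilon)$, precision of $O(\log(n/\epsilon))$ bits suffices. We retain these $O(m+n)$ numbers.

Start from $Q=[-W,W]^m$ with $W=\lceil(2nR\|C\|+1)/\epsilon\rceil$. In step $h$, query the centroid $y_h$ and keep the points with $f_{X_h}(y)\le f_{X_h}(y_h)$. If $f_{X_h}$ is constant, output $X_h$. Otherwise a $1/e$ fraction of the volume is removed [Grü60].

Let $y^*$ minimize $f=\max_hf_{X_h}$ on $Q$. The function $f$ varies by at most $M=\mathrm{poly}(n/\epsilon)$ there. Put $\eta=\epsilon/(2M)$. After $O(m\log(1/\eta))$ steps, some point of $(1-\eta)y^*+\eta Q$ has been removed. Hence $f(y^*)\ge\mathrm{OPT}-\epsilon$. By minimax, a convex combination $\widehat X$ of the $X_h$ has
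$$\langle C,\widehat X\rangle-W\sum_i|\langle A_i,\widehat X\rangle-b_i|\ge\mathrm{OPT}-\epsilon.$$
Its objective error and total residual are at most $\epsilon$, which suffices for integer data. ∎

### 3.2 The Adversary's Invariant

We take $c_0$ small and $k_0$ large, so $N$ is large. Hidden constants do not depend on $c_0$. Put
$$\rho=N^{12},\qquad\beta=N^{13},\qquad\ell=\lceil N/\log N\rceil,\qquad\kappa=2000\lceil\log N\rceil.$$
A *grid number* is an integer multiple of $N^{-25}$ in $[-N^{25},N^{25}]$. Let $\mathcal Y$ be the set of vectors of $k$ grid numbers. For small $c_0$, both $|\mathcal Y|$ and $N^{10(k+1)}$ are at most $2^{\ell/4}$.

**Definition 3.3** (State). A state consists of a node of the protocol, a partition $[k]=I\cup F$ into released and free rows, a set $\mathcal A$ of Alice's matrices, a distribution $\mu$ on Bob's matrices, a sign matrix $\Pi$ with $N$ rows, and numbers $d$ and $\Delta\ge0$. We require:

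- **(S1)** All pairs in $\mathcal A\times\mathrm{supp}\,\mu$ reach the node and have the same value $L=(U-V)\Pi$. Each $V\in\mathrm{supp}\,\mu$ has a *partner* $U\in\mathcal A$ with $U_F=V_F$.

Thus $L_F=0$. Put
$$G=N^{-28}\mathrm{Id}+LL^\top,\qquad Y=\{y\in\mathbb R^I:y^\top Gy\le1\}.$$
A vector $y\in\mathcal Y$ is *alive* if $y_I\in Y$. For $j\in F$, it is *$j$-dangerous* if it is alive and $|y_j-\beta|\le\Delta$. We also require:

- **(S2)** No alive $y$ has $y_i=\beta$ for an $i\in I$.
- **(S3)** For every $j$-dangerous $y$ and every function $g$,
$$\Pr_{V\sim\mu}\big[\|y^\top V-g(V_{F-j})\|_\infty\le\rho\big]\le2^{-0.4N}.$$
- **(S4)** Every value of $V_F$ has probability at most $2^{d-N|F|}$. In particular, $d\ge0$.

**Lemma 3.4** (One epoch). *Suppose that*

- *a state with $\Delta\ge4\rho$ is given, and*
- *the protocol has at least $\lfloor N/10\rfloor$ bits left.*

*Then there is a state $\lfloor N/10\rfloor$ bits deeper, with $\Delta'=\Delta-4\rho$, at most $N$ new columns in $\Pi$, and $I'=I\cup J$ for some $J\subseteq F$. Moreover, there are nonnegative integers $q_0,q_1,q_2,r$ with $|J|=q_0+q_1+q_2$ and $r\ge\kappa q_0$ such that, for $t=r+\kappa(|J|+1)$,*
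$$\det G'\ge2^{r/3}\det G,\tag{1}$$
$$\mathrm{vol}(Y')\le N^{15(q_0+q_1)-5q_2}\,\mathrm{vol}(Y),\tag{2}$$
$$d'\le d+N-Nq_1/10+O(tk\log N).\tag{3}$$

*Proof of Theorem 3.2.* Let $E=\lfloor k/402\rfloor$. Suppose a protocol uses at most $E\lfloor N/10\rfloor$ bits, and pad it to that length.

Start at the root with $I=\emptyset$, all matrices in $\mathcal A$, uniform $\mu$, empty $\Pi$, $d=0$ and $\Delta=4k\rho$. A $j$-dangerous vector has $y_j>2\rho$, so a successful guess in (S3) determines $v_j$. Hence this is a state. Apply Lemma 3.4 $E$ times, and let $Q_0,Q_1,Q_2$ be the totals of $q_0,q_1,q_2$.

**A Free Row Remains.** The final $\Pi$ has at most $N^2$ columns, so $\|\Pi\|\le N^{3/2}$ and $\|G\|\le N^5$. On $\mathbb R^F$, the matrix $G$ still equals $N^{-28}\mathrm{Id}$. Its determinant has therefore grown by at most $N^{33|I|}$. By (1),
$$\kappa Q_0\le\sum r\le99|I|\log N,$$
so $Q_0\le|I|/20$.

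The set $Y$ contains $[-N^{-3},N^{-3}]^I$. By (2), $-3|I|\le15(|I|-Q_2)-5Q_2$, so $Q_2\le0.9|I|$. It follows that $Q_1\ge|I|/20$.

Finally, $\sum t=O((|I|+E)\log N)$. For small $c_0$, (3) gives
$$0\le d\le EN-N|I|/200+(|I|+E)N/400.$$
Thus $|I|\le401E<k$, and $F\ne\emptyset$.

**Both Cases Reach the Leaf.** Fix any $T\subseteq F$ with $|T|\le1$. By (S1), we can choose $U\in\mathcal A$ as a function of $V_T$ alone so that $U_T=V_T$. For $j\in F\setminus T$, the vector $y^\top U$ is then a guess of the kind allowed in (S3). Since $k|\mathcal Y|2^{-0.4N}<1$, some $V\in\mathrm{supp}\,\mu$ has $\|y^\top D\|_\infty>\rho$ for all $j\in F\setminus T$ and all $j$-dangerous $y$.

Suppose the rows of this $D$ outside $T$ have least singular value below $N^{-16}$. Scale a corresponding left singular vector so that $y_i=\|y\|_\infty=\beta$ for some $i\notin T$, and round it to $\mathcal Y$. Then $\|y^\top D\|_2\le N^{-2}$. As $y_I^\top L=y^\top D\Pi$, we get
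$$y_I^\top Gy_I\le kN^{-2}+N^{-1}\le1.$$
So $y$ is alive. This contradicts (S2) if $i\in I$, and the choice of $V$ if $i\in F$.

Taking $|T|=0$ gives a regular input and taking $|T|=1$ gives a singular one. Both reach the same leaf, so the protocol is incorrect. ∎

The rest of the paper proves Lemma 3.4.

### 3.3 Constructing One Epoch

**First Step.** Run the next $\lfloor N/10\rfloor$ bits on each $V$ and a fixed partner of it. Condition $\mu$ on the most likely transcript, and restrict $\mathcal A$ to Alice's side of the resulting rectangle. This preserves (S1).

**Second Step.** Let $\mathrm{rk}_a(D)$ be the number of singular values of $G^{-1/2}D$ that exceed $a$. For each $V$, choose $U^*(V)\in\mathcal A$ maximizing
$$\mathrm{rk}_3(U-V)-\kappa\,|\{j\in F:u_j\ne v_j\}|.$$
The maximum is nonnegative by (S1). For the maximizer, let $r$ be the first term and let $J_0$ be the set in the second. Condition $\mu$ on the most likely pair $(r,J_0)$ and put $q_0=|J_0|$. Then $r\ge\kappa q_0$. For $J_0\subseteq J\subseteq F$, maximality gives
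$$\mathrm{rk}_3(U-V)\le t(J):=r+\kappa(|J|+1)\quad\text{if } U\in\mathcal A,\ U_{F\setminus J}=V_{F\setminus J}.\tag{4}$$

From now on $\mu$ denotes this conditioned distribution, and $\mathsf m$ refers to it. The two conditionings increased probabilities by at most $2^{0.1N+2k}$. So (S3) holds with bound $2^{-0.25N}$, and (S4) holds with $d+N$.

**Third Step.** For $J_0\subseteq J\subseteq F$, define a distribution $\nu_J$ on pairs. Draw $V\sim\mu$, then draw an independent $V'$ from $\mu$ conditioned on $V'_{F\setminus J}=V_{F\setminus J}$. Write $D=U^*(V')-V$.

Draw a sequence of uniform sign columns, and let $\Sigma_J$ consist of the first $c_1t(J)\le N$ of them. Consider the event:

- **(G1)** $\|a^\top\Sigma_J\|_2\ge\|a\|_2$ for all $a$ in the span of the top $\min\{t(J),k\}$ right singular vectors of $G^{-1/2}D$.

By Lemma 2.2,
$$\mathbb E_\Sigma\sum_JN^{10(|J|+1)}\nu_J(\text{(G1) fails})\le\sum_JN^{-1990(|J|+1)}<1.$$
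Fix the columns so that, for every $J$, (G1) fails with $\nu_J$-probability at most $N^{-10(|J|+1)}$. Define
$$\Lambda_J(V)=(V\Sigma_J,\ U^*(V)\Sigma_J).$$

**Fourth Step.** Run the following process separately for each $V$, starting from $J=J_0$. Write $\bar F=F\setminus J$. A row $j\in\bar F$ is

- *thin* if, under $\mu$, the value $v_j$ has conditional probability above $2^{-0.9N}$ given $\Lambda_J(V)$ and $V_{\bar F-j}$;
- *exposing* if there is an alive $y\in\mathbb R^{I\cup J}$ with $\|y\|_\infty\le N^{14}$, called its *witness*, such that
$$\mathsf m_{8N}(y,\bar F;V)\ge2^{-\ell},\qquad \mathsf m_{\rho/2}(y+ue_j,\bar F-j;V)<2^{-0.1N}\ \text{ for all grid numbers } u.\tag{5}$$

While such a row exists, add one to $J$ and record it together with one applicable type.

There are at most $(2k)^q$ records of length $q$. Hence some record, of length $q$ say, has probability at least $\frac12(4k)^{-q}$. Fix it, and let $\mathcal C$ be the set of matrices producing it. Let its rows be $j_1,\dots,j_q$, of which $q_1$ are thin and $q_2$ are exposing. Put
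$$F_h=F\setminus(J_0\cup\{j_1,\dots,j_h\}).$$
From now on $J$ is the final set, $F'=F_q$ and $I'=I\cup J$. We drop $J$ from $t,\nu,\Sigma,\Lambda$. We have $\mu(\mathcal C)\ge N^{-(|J|+1)}$, and $\Lambda$ takes at most $2^B$ values with $B=O(tk\log N)$.

**Fifth Step.** Let $\mathbb P$ be defined like $\nu$, with $\mu(\cdot\mid\mathcal C)$ in place of $\mu$. Write $w=V_{F'}$, and $w_{-j}=V_{F'-j}$. On $\mathcal C\times\mathcal C$, the density of $\mathbb P$ with respect to $\nu$ is $1/(\mu(\mathcal C)\mu(\mathcal C\mid w))$. Also $\mu(\mathcal C\mid w)\ge\mu(\mathcal C)/N$ except with $\mathbb P$-probability $1/N$. Consequently, for every event $Z$,
$$\nu(Z)\le N^{-10(|J|+1)}\quad\Longrightarrow\quad\mathbb P(Z)\le2/N.\tag{6}$$

For a pair $(V,V')$, put
$$G'=G+D\Sigma\Sigma^\top D^\top,\qquad Y'=\{y\in\mathbb R^{I'}:y^\top G'y\le1\}.$$
Since $G$ is block diagonal, $y\in Y'$ implies $y_I\in Y$. Under (G1) we also have
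$$\|y^\top D\|_2\le4N\quad\text{for all } y\in Y'.\tag{7}$$
Indeed, (4) and $y^\top Gy\le1$ give $D^\top y=a+a'$, with $a$ in the subspace of (G1) and $\|a'\|_2\le3$. Then $\|a\|_2\le\|a^\top\Sigma\|_2\le1+3\|\Sigma\|\le1+3N$.

### 3.4 Exposing Rows Shrink the Volume

For $V\in\mathcal C$, let $y^{(h)}$ be a witness for step $h$ if that step is exposing, and put $y^{(h)}=0$ otherwise. Let $P_h$ set coordinate $j_h$ to zero. Define symmetric convex bodies $K_h\subseteq\mathbb R^{[k]\setminus F_h}$ backwards by
$$K_q=Y',\qquad K_{h-1}=P_hK_h+[-1/k,1/k]\,y^{(h)}.$$
All their points have coordinates of size at most $2N^{14}$. Call an exposing step $h$ *wasted* if
$$N^{-10}y^{(h)}\in P_hK_h\qquad\text{or}\qquad50Ne_{j_h}\in K_h.$$

**Lemma 3.5.** *If at most $q_2/10$ steps are wasted, then (2) holds.*

*Proof.* Every step has $\mathrm{vol}(K_h)\le4N^{14}\mathrm{vol}(P_hK_h)\le N^{15}\mathrm{vol}(K_{h-1})$.

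Now take an exposing step that is not wasted. In a symmetric convex body, a longest chord in any direction passes through the origin. So $\mathrm{vol}(K_h)\le100N\,\mathrm{vol}(P_hK_h)$. Likewise, the chords of $P_hK_h$ parallel to $y^{(h)}$ have length at most $2N^{-10}\|y^{(h)}\|_2$. Adding the segment lengthens each by $2\|y^{(h)}\|_2/k$. Therefore
$$\mathrm{vol}(K_h)\le100kN^{-9}\,\mathrm{vol}(K_{h-1})\le N^{-8}\,\mathrm{vol}(K_{h-1}).$$

Finally, the projection of $K_0$ onto $\mathbb R^I$ lies in $(1+q_2/k)Y$, so $\mathrm{vol}(K_0)\le N^{15q_0}e^{q_2}\mathrm{vol}(Y)$. Multiply these bounds and use $N^{1.5q_2-7.2q_2}e^{q_2}\le N^{-5q_2}$. ∎

**Lemma 3.6.** *With $\nu$-probability at most $2^{-\ell}$, all of the following hold:*

- *$V\in\mathcal C$;*
- *(G1) holds;*
- *more than $q_2/10$ steps are wasted.*

*Proof.* Assume $q_2\ge1$ and condition on $V'$. We show that on this event a short description of $V$ produces many unlikely predictions.

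**Predicting on $K_h$.** For each exposing step $h$, the description contains $y^{(h)}$ and an index into the list of Fact 2.3. By (5), these and $V_{F_{h-1}}$ determine a vector $c^{(h)}$ within $16N$ of $y^{(h)\top}V$. Put $c^{(h)}=0$ for the other steps.

Any $y\in K_h$ is obtained by zeroing the coordinates in $F_h$ of a vector
$$\bar y=y'+\frac1k\sum_{i>h}\alpha_iy^{(i)},\qquad y'\in Y',\quad|\alpha_i|\le1.$$
By (7), $y^\top V$ is within $20N$ of
$$y'^\top U^*(V')+\frac1k\sum_{i>h}\alpha_ic^{(i)}-\sum_{j\in F_h}\bar y_jv_j.$$
Rounding $y'$ and $\alpha$ to grid numbers changes this expression by at most $1$. Also $F_{i-1}\subseteq F_h$ for $i>h$. So $O(\ell)$ further bits specify a function of $V_{F_h}$ that is within $21N$ of $y^\top V$.

**A Wasted Step.** Let $h$ be wasted. We claim that $O(\ell)$ further bits specify a vector $\hat y=y^{(h)}+ue_{j_h}$, with $u$ a grid number, and a function $g_h$ such that $g_h(V_{F_h})$ is within $\rho/8$ of $\hat y^\top V$.

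If $N^{-10}y^{(h)}\in P_hK_h$, then $N^{-10}(y^{(h)}+ue_{j_h})\in K_h$ for some $|u|\le2N^{24}$. Predict for this point, multiply by $N^{10}$ and round $u$. The error is at most $21N^{11}+1$.

If $50Ne_{j_h}\in K_h$, the prediction for this point determines the Boolean row $v_{j_h}$ exactly. It therefore determines $V_{F_{h-1}}$ and $c^{(h)}$, and we take $u=0$. This proves the claim.

Let $Z_h$ be the set of $\widetilde V$ with $\hat y^\top\widetilde V$ within $\rho/4$ of $g_h(V_{F_h})$. The term $ue_{j_h}$ contributes a constant once $V_{F_{h-1}}$ is fixed. So (5) gives
$$\mu(Z_h\mid V_{F_{h-1}})\ge2^{-\ell},\qquad\mu(Z_h\mid V_{F_h})<2^{-0.1N}.\tag{8}$$

**Counting Descriptions.** The whole description, including the set of wasted steps, has $O(\ell q_2)$ bits. Fix any such string, and let its functions return $0$ wherever they are undefined. Then (8) is an event determined by $V_{F_{h-1}}$. By Markov's inequality, its probability given $V_{F_h}$ is at most $2^{\ell-0.1N}$. These bounds multiply when the rows are revealed in the order $j_q,\dots,j_1$. A union bound over the strings gives
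$$2^{O(\ell q_2)}\cdot2^{(\ell-0.1N)q_2/10}\le2^{-\ell},$$
because $\ell=o(N)$. ∎

### 3.5 Restoring the Invariant

Call a pair $(V,V')$ *good* if it satisfies (G1) and the following conditions.

- **(G2)** $\mathrm{rk}_1(D)\ge r/3$.
- **(G3)** Every $y\in\mathcal Y$ with $\|y^\top D\|_\infty\le4N$ has $\mathsf m_{8N}(y,F';V)\ge2^{-\ell}$.
- **(G4)** For all $j\in F$, all $j$-dangerous $y$ and all $T\subseteq F-j$, we have $\mathsf m_{\rho/2}(y,T;V)<2^{-0.1N}$.
- **(G5)** For all $j\in F'$, we have $\mu(\mathcal C,w)\ge2^{-1.1N}\mu(w_{-j})$.
- **(G6)** At most $q_2/10$ steps are wasted.

Here $\mu(\mathcal C,w)$ means $\mu(V\in\mathcal C,\ V_{F'}=w)$, and similar expressions are read in the same way.

**Lemma 3.7.** $\mathbb P(\text{good})\ge1/4$.

*Proof.* Take three samples $V,V',V''$ from $\mu(\cdot\mid\mathcal C)$ that share $w$ and are independent given $w$. Then
$$U^*(V)-V=(U^*(V)-V')-(U^*(V'')-V')+(U^*(V'')-V).$$
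The left side has $\mathrm{rk}_3=r$. By Weyl's inequality, one of the three terms has $\mathrm{rk}_1\ge r/3$. Each is distributed as $D$, so (G2) has probability at least $1/3$. It suffices to show that every other condition fails with probability $o(1)$.

For (G1) and (G6), use the Third Step, Lemma 3.6 and (6).

For (G3), fix $y$ and $V'$. A failure means that $y^\top V$ lies in the ball of radius $4N$ around $y^\top U^*(V')$, and that this ball has probability below $2^{-\ell}$ given $w$. The total $\nu$-probability is at most $|\mathcal Y|2^{-\ell}$, so (6) applies.

For (G4), Fact 2.3 turns a failure into one of $2^{0.1N}$ guesses from $V_T$ that is within $\rho$. By the weakened (S3), the total probability is at most $k2^k|\mathcal Y|2^{0.1N-0.25N}$, and (6) applies again.

For (G5), the row $v_j$ has $2^N$ values. So the failure probability under $\mathbb P$ is at most $k2^{-0.1N}/\mu(\mathcal C)=o(1)$. ∎

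*Proof of Lemma 3.4.* Let $\lambda,\lambda'$ denote the values of $\Lambda(V),\Lambda(V')$, and fix $j\in F'$. On $\mathcal C$, row $j$ is not thin at the end of the process. Hence $\mu(\mathcal C,w,\lambda)\le2^{-0.9N}\mu(w_{-j},\lambda)$. For $w$ satisfying (G5), this gives
$$\mathbb P(w,\lambda,\lambda')=\frac{\mu(\mathcal C,w,\lambda)\,\mu(\mathcal C,w,\lambda')}{\mu(\mathcal C)\,\mu(\mathcal C,w)}\le\frac{2^{-0.7N}}{\mu(\mathcal C)}\,\mu(w_{-j})\,\mu(\lambda\mid w_{-j})\,\mu(\lambda'\mid w_{-j}).$$
Define
$$\gamma_j(\lambda,\lambda')=\sum_{w_{-j}}\max_{v_j}\mathbb P(\text{good},w,\lambda,\lambda').$$
These numbers sum over $(\lambda,\lambda')$ to at most $2^{-0.7N}/\mu(\mathcal C)$. By Lemma 3.7, some $(\lambda,\lambda')$ satisfies
$$\mathbb P(\text{good},\lambda,\lambda')\ge2^{-2B-3}+2^{0.6N}\sum_{j\in F'}\gamma_j(\lambda,\lambda'),\tag{9}$$
since the right sides sum to less than $1/4$.

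Let $\mu'$ be the law of $V$ conditioned on this event. Append $\Sigma$ to $\Pi$. Let $\mathcal A'$ consist of the $U\in\mathcal A$ for which $U\Sigma$ equals the second component of $\lambda'$. Then (S1) holds with partners $U^*(V')$, and the new state has the $G'$ and $Y'$ defined above. By (9), for every $j\in F'$ and every function $g$,
$$\Pr_{V\sim\mu'}[g(V_{F'-j})=v_j]\le2^{-0.6N}.\tag{10}$$

**Proof of (S2).** Let $y$ be alive in the new state, and put $\bar y=y_{I'}$. Then $\bar y$ was alive in the old state. By (7) and (G3), every $V\in\mathrm{supp}\,\mu'$ has
$$\mathsf m_{8N}(\bar y,F';V)\ge2^{-\ell}.\tag{11}$$
The old (S2) excludes $y_i=\beta$ for $i\in I$. If $y_i=\beta$ for some $i\in J$, then $\bar y$ was $i$-dangerous, and (11) contradicts (G4).

**Proof of (S3).** Suppose also that $j\in F'$ and $|y_j-\beta|\le\Delta-4\rho$. Take $V\in\mathrm{supp}\,\mu'$. Row $j$ is not exposing at the end of the process, although (11) holds and $\|\bar y\|_\infty\le N^{14}$. So some grid number $u$ has
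$$\mathsf m_{\rho/2}(\bar y+ue_j,F'-j;V)\ge2^{-0.1N}.$$
By (G4), $|u-\beta|>\Delta$, and therefore $|u-y_j|>4\rho$.

By Fact 2.3, the rows $V_{F'-j}$ and $0.1N+O(\log N)$ extra bits give $u$ and a vector within $\rho$ of $(\bar y+ue_j)^\top V$. A successful guess in (S3) gives a vector within $\rho$ of $(\bar y+y_je_j)^\top V$, after subtracting the known rows. Their difference is within $2\rho$ of $(u-y_j)v_j$, so it determines $v_j$. By (10) and a union bound over the extra bits, the guess succeeds with probability at most
$$2^{0.1N+O(\log N)-0.6N}\le2^{-0.4N}.$$

**Proof of (S4) and (3).** Given $w$ and $\Lambda(V)$, list the possible values of $V_F$ for $V\in\mathcal C$, choosing the rows $j_q,\dots,j_1$ and then those in $J_0$. The final $\Lambda$ determines all its earlier versions. So a thin row has at most $2^{0.9N}$ choices, and any other row has at most $2^N$. The weakened (S4) now gives
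$$\mu(\mathcal C,w)\le2^{B+d+N-N|F'|-Nq_1/10}.$$
By (9), $\mu'(w)\le2^{2B+3}\mu(\mathcal C,w)/\mu(\mathcal C)$. Both $B$ and $\log(1/\mu(\mathcal C))$ are $O(tk\log N)$, which proves (S4) with the bound (3).

**Proof of (1) and (2).** Put $M=G^{-1/2}D$. By (G1), $\sigma_i(M\Sigma)\ge\sigma_i(M)$ for $i\le\min\{t,k\}$. With (G2), this yields
$$\det G'/\det G=\prod_i\big(1+\sigma_i(M\Sigma)^2\big)\ge2^{r/3}.$$
Finally, (2) follows from (G6) and Lemma 3.5. ∎
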